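\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\Ht}{\tilde{\mathcal{H}}_{n,2d}}
\newcommand{\geD}{\succeq_D}

\title{DC Decomposition into DSOS-Convex Polynomials\\ with Two Algebraic Identities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the theorem of Ahmadi and Hall that every polynomial of degree at most $2d$ is the difference of two dsos-convex polynomials of degree at most $2d$. We give a short proof, which rests on two elementary identities. They show that a plain sum of terms $(x_i^2+x_j^2)^d$ has a Hessian with a strictly diagonally dominant Gram matrix. As a byproduct, we obtain the decomposition in closed form.

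\medskip
\noindent\textbf{Keywords} Difference of convex programming, dsos-convexity, diagonal dominance, sums of binomial squares
\end{abstract}

\section{Introduction}\label{sec:intro}

A difference of convex (dc) decomposition of a polynomial $f$ is a representation
\begin{equation}\label{eq:dc}
f=g-h,
\end{equation}
where $g$ and $h$ are convex polynomials. Such a representation is the input to local optimization methods like the convex-concave procedure \cite{YR}. Since checking a proposed decomposition is NP-hard already in degree four \cite[Proposition 1]{AH}, it is natural to ask that $g$ and $h$ come with certificates of convexity.

Ahmadi and Hall \cite{AH} study three such certificates: dsos-convexity, sdsos-convexity, and sos-convexity. One can search for them by linear, second order cone, and semidefinite programming respectively. Their main theorem \cite[Theorem 2]{AH} says that the most restrictive of the three is always available: if $f$ has degree at most $2d$, then (\ref{eq:dc}) holds with $g$ and $h$ dsos-convex and of degree at most $2d$. They deduce this from the existence of a polynomial whose Hessian has a strictly diagonally dominant Gram matrix \cite[Theorem 3]{AH}.

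Other dc decompositions of polynomials have been proposed since. Examples include decompositions into convex sums of squares \cite{NLP}, decompositions into sums of powers of linear forms \cite{ZN}, and constructions by linear programming designed for Markov random fields \cite{MKB}. For the dsos-convex theorem, however, the only proof we are aware of is the original one, which also appears in \cite[Section 5.3.2]{Hall}.

\subsection{Motivation and outline of the paper}

The construction in \cite{AH} has three stages. The first treats bivariate forms. It separates even from odd $d$, defines the coefficients recursively in each case, and checks two explicit Gram matrices row by row. The second stage is an induction on the number of variables. Each step sums copies of the previous form over subsets of the variables and adds a small correction term, whose effect is controlled by a combinatorial splitting of monomials. The third stage passes from forms to general polynomials. The authors point out that they know of no easier route even for sdsos-convexity \cite[Remark 1]{AH}.

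In this paper, we replace all three stages by a direct computation with the polynomial
\begin{equation}\label{eq:p}
p(x):=\sum_{i=1}^n\sum_{j=0}^n\,(x_i^2+x_j^2)^d,\qquad\text{where } x_0:=1.
\end{equation}
The computation is the same for all $n$ and $d$, and it has two steps. The chain rule bounds the Hessian of $p$ from below by a sum of pure powers of the variables. The power mean inequality then bounds this sum from below by a multiple of the sum of all squared monomials. In both steps the slack is a sum of binomial squares, which is what diagonal dominance requires.

The plan of going through a strictly diagonally dominant Gram matrix is taken from \cite{AH}, as is the idea of summing over subsets of the variables. The second step is classical. Sum of squares proofs of the power mean inequality are given by Fujisawa \cite{Fujisawa} and by Frenkel and Horv\'ath \cite[Lemma 3, Theorem 4]{FH}. The use of binomial squares to dominate monomials by pure powers goes back to Hurwitz \cite{Hurwitz}; see also \cite{Reznick}, \cite[Section 2]{GM}. Our contribution is the choice of (\ref{eq:p}) and the observation that this classical step makes correction terms unnecessary. The proof below does not rely on any of these references.

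The rest of the paper is arranged as follows. In Section \ref{sec:prelim}, we recall the definitions and relate diagonal dominance to binomial squares (Lemma \ref{lem:gram}). In Section \ref{sec:main}, we prove both theorems of Ahmadi and Hall (Theorems \ref{thm:dc} and \ref{thm:strict}). We end with remarks on forms and on explicit constants.

\section{Algebraic certificates of convexity and binomial squares}\label{sec:prelim}

\subsection{DSOS-convexity and related notions}

We keep the notation of \cite{AH}. Fix integers $n,d\geq 1$ and variables $x=(x_1,\ldots,x_n)^T$ and $y=(y_1,\ldots,y_n)^T$. We write $\Ht$ for the vector space of real polynomials in $x$ of degree at most $2d$, and $H_f$ for the Hessian of $f$. Monomials always have coefficient one. The vector $\tilde z_m$ lists the monomials in $x$ of degree at most $m$. The vector $\tilde w$, denoted by $\tilde w_{n,d-1}$ in \cite{AH}, lists the products of a variable $y_i$ with an entry of $\tilde z_{d-1}$. In particular,
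\begin{equation}\label{eq:ww}
\tilde w^T\tilde w=(y^Ty)\,(\tilde z_{d-1}^T\tilde z_{d-1}).
\end{equation}

\begin{definition}
A symmetric matrix $Q$ is \emph{diagonally dominant (dd)} if $Q_{kk}\geq\sum_{l\neq k}|Q_{kl}|$ for every $k$, and \emph{strictly dd} if all of these inequalities are strict. It is \emph{scaled diagonally dominant (sdd)} if $SQS$ is dd for some diagonal matrix $S$ with positive diagonal.
\end{definition}

By the triangle inequality, a nonnegative combination of dd matrices is dd.

\begin{definition}[\cite{AM}, \cite{AH}]
A polynomial is \emph{dsos} (resp.\ \emph{sdsos}, \emph{sos}) if it equals $z^TQz$, where $z$ is a vector of distinct monomials and the \emph{Gram matrix} $Q$ is dd (resp.\ sdd, positive semidefinite). A polynomial $f(x)$ is \emph{dsos-convex} (resp.\ \emph{sdsos-convex}, \emph{sos-convex}) if the polynomial $y^TH_f(x)y$ in $(x,y)$ is dsos (resp.\ sdsos, sos).
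\end{definition}

One can always enlarge $z$ to the full vector of monomials by padding $Q$ with zeros. Since dd matrices are sdd and sdd matrices are positive semidefinite, we have
\begin{equation}\label{eq:chain}
\text{dsos-convex}\ \Rightarrow\ \text{sdsos-convex}\ \Rightarrow\ \text{sos-convex}\ \Rightarrow\ \text{convex}.
\end{equation}

\subsection{Comparing polynomials through binomial squares}

The following order lets us work with inequalities instead of Gram matrices.

\begin{definition}
For polynomials $q$ and $q'$ in $(x,y)$, we write $q\geD q'$ if $q-q'$ is a nonnegative combination of squares $(u\pm v)^2$, where $u$ and $v$ are monomials.
\end{definition}

We allow $u=v$, so $u^2\geD 0$ for every monomial $u$. Inequalities in this order can be added and chained. They can also be \emph{multiplied by any nonnegative combination of squared monomials}, because $t^2(u\pm v)^2=(tu\pm tv)^2$.

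The next lemma is a version of the standard link between dd matrices and binomial squares \cite{BC}, \cite{AM}.

\begin{lemma}\label{lem:gram}
Suppose that every monomial of $q(x,y)$ has degree $2$ in $y$ and degree at most $2d-2$ in $x$. Then $q=\tilde w^TA\tilde w$ for some symmetric matrix $A$. If $q\geD 0$, then $A$ can be chosen to be dd.
\end{lemma}

\begin{proof}
The first claim holds because every monomial of $q$ is a product of two entries of $\tilde w$. For the second, write $q=\sum_k c_k(u_k\pm v_k)^2$ with $c_k>0$ and no zero summand. In a sum of squares of real polynomials, the parts of highest degree in $x$ cannot cancel, and neither can the parts of highest or lowest degree in $y$. Hence every $u_k$ and $v_k$ is an entry of $\tilde w$. It follows that $u_k\pm v_k=a_k^T\tilde w$, where $a_k$ is a sum or difference of two standard basis vectors. Each matrix $a_ka_k^T$ is dd, and therefore so is $A=\sum_k c_ka_ka_k^T$.
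\end{proof}

\section{Existence of dsos-convex decompositions from two identities}\label{sec:main}

Throughout this section, $p\in\Ht$ is the polynomial in (\ref{eq:p}). Our goal is the following explicit version of \cite[Theorem 2]{AH}.

\begin{theorem}\label{thm:dc}
Every $f\in\Ht$ is a difference of two dsos-convex polynomials in $\Ht$. In fact, $f=(f+\lambda p)-\lambda p$ is such a decomposition for all sufficiently large $\lambda$.
\end{theorem}

\begin{corollary}
Theorem \ref{thm:dc} remains true with sdsos-convex, sos-convex, or convex in place of dsos-convex.
\end{corollary}

\begin{proof}
Apply (\ref{eq:chain}).
\end{proof}

We will derive Theorem \ref{thm:dc} from an explicit version of \cite[Theorem 3]{AH}.

\begin{theorem}\label{thm:strict}
Let $\varepsilon:=2d\,(n+1)^{2-d}$. There is a dd matrix $B$ such that
\[
y^TH_p(x)y=\tilde w^T(B+\varepsilon I)\,\tilde w.
\]
In particular, the Gram matrix $B+\varepsilon I$ is strictly dd.
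\end{theorem}

The proof uses two lemmas, one for each identity. We set $x_0:=1$ and $y_0:=0$, and define the power sums
\[
s_m:=\sum_{j=0}^n x_j^{2m},\qquad m=0,1,2,\ldots
\]
The first lemma leads from the Hessian of $p$ to a power sum. The second leads from a power sum to the sum of all squared monomials.

\begin{lemma}\label{lem:hessian}
We have $y^TH_p(x)y\geD 2d\,(y^Ty)\,s_{d-1}$.
\end{lemma}

\begin{proof}
Fix $1\leq i\leq n$ and $0\leq j\leq n$, and let $r:=x_i^2+x_j^2$. Differentiating $r^d$ twice in the direction $y$ gives
\begin{equation}\label{eq:id1}
y^TH_{r^d}(x)y=2d\,r^{d-1}(y_i^2+y_j^2)+4d(d-1)\,r^{d-2}(x_iy_i+x_jy_j)^2,
\end{equation}
where the last term is absent if $d=1$. Powers of $r$ are sums of squared monomials, so the last term is $\geD 0$. The product $r^{d-1}(y_i^2+y_j^2)$ expands into a sum of squared monomials, one of which is $y_i^2x_j^{2d-2}$. Hence $y^TH_{r^d}(x)y\geD 2d\,y_i^2x_j^{2d-2}$. Summing over $i$ and $j$ proves the lemma.
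\end{proof}

\begin{lemma}[cf.\ \cite{Fujisawa}, \cite{FH}]\label{lem:mean}
For every $m\geq 0$, we have $(n+1)^{m-1}s_m\geD s_1^m\geD\tilde z_m^T\tilde z_m$.
\end{lemma}

\begin{proof}
We use the identity behind Chebyshev's sum inequality, which is checked by expanding its right-hand side:
\begin{equation}\label{eq:id2}
(n+1)\,s_{m+1}-s_1s_m=\frac12\sum_{i,j=0}^n(x_i^2-x_j^2)(x_i^{2m}-x_j^{2m}).
\end{equation}
Each summand equals $(x_i^2-x_j^2)^2\sum_{k=0}^{m-1}(x_i^{k}x_j^{m-1-k})^2$, so $(n+1)s_{m+1}\geD s_1s_m$. The first inequality of the lemma is an equality for $m=0$, and it passes from $m$ to $m+1$ because
\[
(n+1)^{m}s_{m+1}\geD s_1\cdot(n+1)^{m-1}s_m\geD s_1^{m+1}.
\]
For the second inequality, note that $s_1^m=(1+x_1^2+\cdots+x_n^2)^m$ expands into the squares of the entries of $\tilde z_m$, each with a positive integer coefficient.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:strict}]
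By Lemma \ref{lem:hessian}, Lemma \ref{lem:mean} with $m=d-1$, and (\ref{eq:ww}),
\[
y^TH_p(x)y\ \geD\ 2d\,(y^Ty)\,s_{d-1}\ \geD\ \varepsilon\,(y^Ty)\,(\tilde z_{d-1}^T\tilde z_{d-1})\ =\ \varepsilon\,\tilde w^T\tilde w.
\]
Applying Lemma \ref{lem:gram} to $y^TH_p(x)y-\varepsilon\,\tilde w^T\tilde w$ yields the matrix $B$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:dc}]
By Lemma \ref{lem:gram}, $y^TH_f(x)y=\tilde w^TA\tilde w$ for some symmetric matrix $A$. Take any $\lambda$ with
\begin{equation}\label{eq:lambda}
\lambda\varepsilon\geq\max_k\sum_l|A_{kl}|,
\end{equation}
so that $\lambda\geq0$ and $\lambda\varepsilon I+A$ is dd. By Theorem \ref{thm:strict}, the polynomials $y^TH_{f+\lambda p}(x)y$ and $y^TH_{\lambda p}(x)y$ have the Gram matrices $\lambda B+(\lambda\varepsilon I+A)$ and $\lambda B+\lambda\varepsilon I$. Both are sums of dd matrices, and hence dd.
\end{proof}

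This completes the proof. Since every $f\in\Ht$ makes $p+f/\lambda$ dsos-convex for large $\lambda$, we also recover the fact that the convex cone of dsos-convex polynomials is full dimensional in $\Ht$, with $p$ in its interior.

\begin{remark}
The homogeneous statement \cite[Lemma 3]{AH} is obtained by deleting the index $0$. Take $p=\sum_{i,j=1}^n(x_i^2+x_j^2)^d$ and $s_m=\sum_{j=1}^nx_j^{2m}$, replace $n+1$ by $n$, and read ``degree exactly'' for ``degree at most''. The proofs are unchanged, except that Lemma \ref{lem:gram} now also uses that the parts of lowest degree in $x$ cannot cancel. In particular, every form of degree $2d$ is a difference of two dsos-convex forms of degree $2d$.
\end{remark}

\begin{remark}
A valid $\lambda$ can be read off from $f$. Let $\|f\|_1$ be the sum of the absolute values of its coefficients. If $u$ is a monomial of degree $k\leq 2d$, then the coefficients of $y^TH_u(x)y$ are nonnegative and add up to $k(k-1)$. Assigning each term of $y^TH_f(x)y$ to one diagonal entry or one symmetric pair of entries therefore gives a matrix $A$ with $\sum_{k,l}|A_{kl}|\leq 2d(2d-1)\|f\|_1$. So (\ref{eq:lambda}) holds for
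\[
\lambda=(2d-1)(n+1)^{d-2}\,\|f\|_1.
\]
For quartics this is $\lambda=3\|f\|_1$, in any number of variables. This gives an explicit feasible decomposition for the linear programs of \cite{AH}; we do not claim that it is a good one for the convex-concave procedure.
\end{remark}

\begin{remark}
The more obvious candidate $(x^Tx)^d$ is not dsos-convex in general \cite[Remark 1]{AH}. The analogue of (\ref{eq:id1}) for that form contains $(x^Ty)^2$, and taking the variables two at a time is what turns this term into a binomial square. The apparent cost is that squares such as $(y_1x_2x_3)^2$ do not occur in $y^TH_p(x)y$ at all, although for $n,d\geq3$ they need a positive diagonal entry in the Gram matrix. The correction terms of \cite{AH} are there to supply such squares. Lemma \ref{lem:mean} draws them from the pure powers instead, as in
\[
y_1^2(x_2^4+x_3^4)=(y_1x_2^2-y_1x_3^2)^2+2\,(y_1x_2x_3)^2.
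\]
This is why no induction on the number of variables is needed.
\end{remark}

\begin{thebibliography}{99}

\bibitem{AH} A.~A. Ahmadi and G.~Hall, DC decomposition of nonconvex polynomials with algebraic techniques, \emph{Math. Program.} 169 (2018), 69--94. Numbering refers to arXiv:1510.01518.

\bibitem{AM} A.~A. Ahmadi and A.~Majumdar, DSOS and SDSOS optimization: more tractable alternatives to sum of squares and semidefinite optimization, \emph{SIAM J. Appl. Algebra Geom.} 3 (2019), 193--230.

\bibitem{BC} G.~P. Barker and D.~Carlson, Cones of diagonally dominant matrices, \emph{Pacific J. Math.} 57 (1975), 15--32.

\bibitem{FH} P.~E. Frenkel and P.~Horv\'ath, Minkowski's inequality and sums of squares, arXiv:1206.5783 (2012).

\bibitem{Fujisawa} R.~Fujisawa, Algebraic means, \emph{Proc. Imp. Acad.} 1 (1918), 159--170.

\bibitem{GM} M.~Ghasemi and M.~Marshall, Lower bounds for polynomials using geometric programming, arXiv:1106.1666 (2011).

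\bibitem{Hall} G.~Hall, \emph{Optimization over Nonnegative and Convex Polynomials With and Without Semidefinite Programming}, Ph.D. thesis, Princeton University, 2018. arXiv:1806.06996.

\bibitem{Hurwitz} A.~Hurwitz, \"Uber den Vergleich des arithmetischen und des geometrischen Mittels, \emph{J. Reine Angew. Math.} 108 (1891), 266--268.

\bibitem{MKB} C.~Murti, D.~Kashyap, and C.~Bhattacharyya, LP-based construction of DC decompositions for efficient inference of Markov random fields, \emph{Proc. AISTATS}, PMLR 238 (2024), 3781--3789.

\bibitem{NLP} Y.-S. Niu, H.~A. Le Thi, and D.~T. Pham, On difference-of-SOS and difference-of-convex-SOS decompositions for polynomials, arXiv:1803.09900.

\bibitem{Reznick} B.~Reznick, Forms derived from the arithmetic-geometric inequality, \emph{Math. Ann.} 283 (1989), 431--464.

\bibitem{YR} A.~L. Yuille and A.~Rangarajan, The concave-convex procedure, \emph{Neural Comput.} 15 (2003), 915--936.

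\bibitem{ZN} H.~Zhang and Y.-S. Niu, A boosted-DCA with power-sum-DC decomposition for linearly constrained polynomial programs, arXiv:2205.02571 (2022).

\end{thebibliography}

\end{document}
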